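# How Accurate Must a Privatized Sample Size Be? A Sharp and Dimension-Free Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unbounded differential privacy (DP), the analyst sees only a noisy sample size. Awan, Barrientos and Ju showed that the sampling distributions under bounded and unbounded DP merge when the summary has a limit law in fixed dimension and the noise in the sample size is small. For total variation, they assume that the limit law holds in total variation. We remove both limit assumptions for the Gaussian mechanism applied to a sum, and we determine the distance itself. In every dimension and for every data distribution, the total variation distance between the outputs at sample sizes $n$ and $m\in[n/2,2n]$ equals that between the moment-matched normal laws, up to a vanishing relative error. This holds even when the outputs are nearly singular with respect to those normal laws. We require a noise variance of at least $\kappa\log n$ times the squared sensitivity, with $\kappa>2/\pi^2$. The usual $(\epsilon,\delta)$ calibration meets this requirement, and the constant $2/\pi^2$ is optimal. We obtain finite-sample bounds, a necessary and sufficient condition on the privatized sample size, and convergence of exact posterior distributions. For arbitrary mechanisms with a limit law, we also give the necessary and sufficient condition.

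## 1 Introduction

Differential privacy (Dwork et al., 2006) limits how much an output distribution can change between neighboring datasets. In *bounded DP*, neighbors differ by replacing a record, and the sample size $n$ is public. In *unbounded DP*, they differ by inserting or deleting a record, and a summary $s$ is accompanied only by a noisy count $n_{\rm dp}$. Most inference procedures are designed for a known $n$, so one wants to know when $n_{\rm dp}$ can stand in for it.

Awan, Barrientos and Ju (2024), henceforth ABJ, gave a sufficient condition. Their Theorem 3.1 assumes that $s$ has a limit law and that $n_{\rm dp}-n$ is small, which for a noisy sum means $o_p(\sqrt n)$. It concludes that the two sampling distributions merge in Kolmogorov–Smirnov distance. To transfer arbitrary procedures one needs total variation. For this, ABJ assume a limit theorem in total variation, such as that of Bally and Caramellino (2016). Their theorem fixes the dimension and the data distribution, and it gives neither a rate nor a converse. They also compare ABC-type posteriors, which condition on $s$ lying in a rectangle, and leave exact posteriors open.

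Other work on private inference addresses different questions. Kulesza et al. (2023) compare the optimal errors of scalar mean estimation under the two neighbor relations. Awan, Chen and Molinari (2026) approximate private posteriors for known $n$, using local limit theorems in fixed dimension. The closest probabilistic results concern successive convolutions. Zaitsev (2023) shows that sums of $n$ and $n+1$ i.i.d. vectors are within $O(n^{-1/2})$ on convex sets, outside a trivial case, with a constant depending on the distribution. Axelrod et al. (2022) compare sample means of different sizes in total variation in continuous exponential families. They pass through a normal approximation, and they assume independent coordinates to control the dependence on the dimension. Bobkov and Marsiglietti (2019) study the lattice effects that survive when fixed continuous noise is added to a sum.

We compare two sample sizes directly, without approximating either sampling distribution. We make the following contributions.

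- For the Gaussian mechanism on a sum, we find the total variation distance between two sample sizes up to a factor $1+o(1)$, uniformly over dimensions and data distributions. We also find the exact noise threshold for this statement.
- We deduce finite-sample versions of both parts of ABJ's theorem for this mechanism, with no limit assumption. Our condition on $n_{\rm dp}$ is necessary and sufficient, and we identify the distance at the critical scale.
- We show that exact posteriors merge in expectation over $s$, both in our setting and under ABJ's total variation assumption.
- For every mechanism with a limit law in ABJ's sense, we replace their sufficient condition for the sampling distributions to merge with a necessary and sufficient one.

**Organization:** Section 2 fixes notation and recalls ABJ's theorem. Section 3 contains the main results. Section 4 treats other privacy budgets and mechanisms, and Section 5 discusses limitations. All proofs are in the Appendix.

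## 2 Preliminaries and problem setup

### 2.1 Differential privacy

A mechanism $M$ is $(\epsilon,\delta)$-DP if $P(M(x)\in A)\le e^\epsilon P(M(x')\in A)+\delta$ for all neighbors $x,x'$ and all events $A$. Let $t$ map records into the Euclidean unit ball of $\mathbb R^d$. The *Gaussian mechanism* releases
$$s=\sum_{i=1}^n t(x_i)+\sigma Z,\qquad Z\sim N(0,I_d),\tag{1}$$
where $\sigma$ is a public constant. For $\epsilon<1$, it is $(\epsilon,\delta)$-DP in the unbounded sense when $\sigma^2>2\log(1.25/\delta)/\epsilon^2$ (Dwork and Roth, 2014, Theorem A.1). Other sensitivities and correlated Gaussian noise reduce to (1) by a linear change of variables.

### 2.2 Distances and constants

We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\mathrm{KS}$ for the same supremum over axis-aligned rectangles. The Euclidean, operator, Frobenius and $L^2$ norms are $|\cdot|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_2$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the number $\kappa$ in assumption B2 below.

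### 2.3 Problem setup

We use the model of ABJ. The parameter $\theta$ is independent of $(n,n_{\rm dp})$, and $n_{\rm dp}$ depends on the data and on $s$ only through $n$. Fix $\theta$, and let $P_k$ be the law of $s$ given $\theta$ and $n=k$. Then
$$p(s\mid\theta,n_{\rm dp}=n_0)=\sum_k p(n=k\mid n_{\rm dp}=n_0)\,P_k .$$
ABJ make the following assumptions.

- A1: For some $a\in\mathbb R$, $b\in(0,1]$ and $g(\theta)\in\mathbb R^d$, the law of $k^b(k^{-a}s-g(\theta))$ under $P_k$ converges weakly to that of a centered continuous vector $X$. We take "continuous" to mean that $X$ has a density.
- A1′: The convergence in A1 holds in total variation.
- A2(b): Given $n_{\rm dp}=n_0$, the difference $n-n_0$ is $o_p(n_0^{1-b})$ if $a\ne0$, and $o_p(n_0)$ if $a=0$.

Part 2 of their Theorem 3.1 states that, under A2(b), the laws $p(s\mid\theta,n=n_0)$ and $p(s\mid\theta,n_{\rm dp}=n_0)$ merge in KS under A1 and in TV under A1′. Part 1 is the analogous statement for substituting $n_{\rm dp}$ for $n$ in the standardized summary.

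**Problem of Interest:** How large are these distances at a given $n_0$, and exactly when do they vanish, if the dimension and the data distribution are unrestricted?

## 3 Dimension-free results as sample size increases

### 3.1 Convergence of sampling distributions

We replace A1 and A1′ with two assumptions.

- B1: Given $\theta$ and $n$, the records are i.i.d., and $s$ is given by (1) with $|t|\le1$.
- B2: $n_0\ge12$, $\sigma\ge2$ and $\sigma^2\ge\kappa\log n_0$, for a fixed $\kappa>2/\pi^2\approx0.203$.

The calibration in Section 2.1 satisfies B2 with $\kappa=2$ whenever $n_0\ge12$ and $\delta\le1/n_0$. For a given $\sigma$, B2 only caps the sample size. For example, $\sigma=3$ and $\kappa=1/4$ allow $n_0$ up to $e^{36}>10^{15}$. In limit statements, $d$, $t$, $\sigma$ and the data distribution may all vary with $n_0$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $t(x_1)$, and define
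$$V_k=k\Sigma+\sigma^2I,\qquad Q_k=N(k\mu,V_k),\qquad \mathcal I_k=\mu^\top V_k^{-1}\mu+\tfrac12\operatorname{tr}\{(V_k^{-1}\Sigma)^2\}.$$
Thus $Q_k$ has the same first two moments as $P_k$, and $\mathcal I_k$ is the Fisher information about $k$ in the family $(Q_k)$. Put
$$W=\{k\in\mathbb N:n_0/2\le k\le2n_0\},\qquad h(k)=|k-n_0|\sqrt{\mathcal I_{n_0}}.$$

**Theorem 3.1.** *Under B1 and B2, for every $m\in W$,*
$$\big|\mathrm{TV}(P_{n_0},P_m)-\mathrm{TV}(Q_{n_0},Q_m)\big|\le C\sigma^{-c}\,\mathrm{TV}(Q_{n_0},Q_m),\tag{2}$$
*and*
$$c\min\{1,h(m)\}\le \mathrm{TV}(Q_{n_0},Q_m)\le C\min\{1,h(m)\}.$$

Since B2 forces $\sigma\to\infty$ as $n_0\to\infty$, the relative error in (2) vanishes uniformly. We now apply this to unbounded DP. For a distribution $\pi$ on the positive integers, let
$$\mathcal E_\theta(\pi)=\pi(W^c)+\sum_{k\in W}\pi(k)\min\{1,h(k)\}.$$

**Theorem 3.2.** *Assume B1 and B2.*

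1. *Suppose that $n=n_0$ and that $n_{\rm dp}$ has law $\pi$ on the positive integers. Given $n_{\rm dp}=k$, let $s^*$ have law $P_k$. Then*
$$\mathrm{TV}\big(p(s,n_{\rm dp}\mid\theta,n=n_0),\,p(s^*,n_{\rm dp}\mid\theta,n=n_0)\big)\le C\mathcal E_\theta(\pi).$$
2. *Let $\pi$ be the law of $n$ given $n_{\rm dp}=n_0$. Then*
$$\mathrm{TV}\big(p(s\mid\theta,n=n_0),\,p(s\mid\theta,n_{\rm dp}=n_0)\big)\le C\mathcal E_\theta(\pi).$$

*In either part, suppose that $n_0\to\infty$ and $\pi(W)\to1$, and let $k\sim\pi$. The distance tends to zero if and only if*
$$k-n_0=o_p\big(\mathcal I_{n_0}^{-1/2}\big).$$
*If $k-n_0=O_p(\mathcal I_{n_0}^{-1/2})$, then replacing every $P_k$ with $Q_k$ changes the distance by $o(1)$.*

Part 1 applies to every plug-in procedure. If a confidence set has coverage at least $1-\alpha$ whenever it is given the true sample size, then its coverage with $n_{\rm dp}$ plugged in is at least $1-\alpha-C\mathcal E_\theta(\pi)$. In both parts, $\mathcal I_{n_0}^{-1/2}$ is the exact scale at which an error in the count becomes visible.

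**Example 3.3.** We evaluate this scale in four settings.

**Fixed distribution:** Let $\Sigma$ be invertible and $\sigma^2=o(n_0)$. If $\mu\ne0$, then $\mathcal I_{n_0}\sim\rho^2/n_0$ with $\rho^2=\mu^\top\Sigma^{-1}\mu$, so ABJ's rate $o_p(\sqrt{n_0})$ is necessary. If $(k-n_0)/\sqrt{n_0}$ converges in law to $H$, the distance in part 2 tends to the TV distance between $N(0,1)$ and its convolution with the law of $\rho H$. If $\mu=0$, the condition weakens to $o_p(n_0)$.

**Singular covariance:** For a fixed distribution with $\mu$ outside the range of $\Sigma$, the scale has order $\sigma$.

**High dimension:** If $\mu=0$ and $\Sigma=I/d$, the scale is $\sqrt2\,(n_0+d\sigma^2)/\sqrt d$, for every $d$.

**Sparse histogram:** Let $t(x_1)$ be uniform on the $d=n_0$ standard basis vectors, and let $\sigma^2=\log n_0$. The scale is asymptotic to $\sigma\sqrt{n_0}$. Here $\mathrm{TV}(P_{n_0},Q_{n_0})\to1$. Indeed, $\sum_j(s_j-1)^3$ has mean asymptotic to $n_0$ under $P_{n_0}$ and mean zero under $Q_{n_0}$. Its variance is $O(n_0\sigma^6)$ under both, by the Efron–Stein and Gaussian Poincaré inequalities. So Theorem 3.1 cannot be obtained from a normal approximation in total variation.

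The next result shows that the noise condition in B2 is sharp.

**Proposition 3.4.**

1. *Inequality (2) is false for every $\kappa\le2/\pi^2$, even when $d=1$.*
2. *If $\sigma^2=o(\log n_0)$, there are models satisfying B1 and sizes $m\in W$ for which $\mathrm{TV}(Q_{n_0},Q_m)\to0$ and $\mathrm{TV}(P_{n_0},P_m)\to1$.*

### 3.2 Exact posterior convergence

Let $\Pi$ be any proper prior on $\theta$. We compare the correct posterior with the one that treats the noisy count as exact:
$$\mathcal R=\mathbb E\Big[\mathrm{TV}\big(p(\theta\mid s,n_{\rm dp}=n_0),\,p(\theta\mid s,n=n_0)\big)\Bigm|n_{\rm dp}=n_0\Big].$$

**Corollary 3.5.** *Under B1 and B2, $\mathcal R\le C\int\mathcal E_\theta(\pi)\,\Pi(d\theta)$, where $\pi$ is the law of $n$ given $n_{\rm dp}=n_0$. For any mechanism satisfying A1′ and A2(b) at $\Pi$-almost every $\theta$, $\mathcal R\to0$.*

These posteriors condition on the observed value of $s$. No identifiability or smoothness in $\theta$ is needed, and $\theta$ may be infinite-dimensional.

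## 4 Convergence for other privacy budgets and mechanisms

### 4.1 Additive mechanisms

The upper bounds extend to sample sizes beyond the cap in B2, and to other noise distributions.

**Corollary 4.1.** *The following hold with absolute constants.*

1. *Assume B1 and $\sigma\ge2$. For all $m>n\ge12$,*
$$\mathrm{TV}(P_n,P_m)\le C(m-n)\sqrt{\mathcal I_{n_*}},\qquad n_*=\min\{n,\lfloor e^{4\sigma^2}\rfloor\}.$$
2. *Let $s=\sum_it(x_i)+N$, with i.i.d. records and $|t|\le1$, where $N$ is any independent noise whose law does not depend on $n$. Let $n_0\ge12$ and $\sigma^2=\max\{4,\frac14\log n_0\}$. Then the upper bounds in Theorem 3.2(2) and Corollary 3.5 hold for the post-processed summary $s+\sigma Z$.*

The group privacy bound behind ABJ's Theorem 4.2 has order $(m-n)/\sigma$. Since $\mathcal I_k\le\sigma^{-2}$, part 1 is always at least as good up to a constant.

The smoothing in part 2 cannot be omitted. Let $t(x_i)=\pm1$ with equal probability, and let $N$ be Laplace with scale $1/\epsilon$. Then $\mathbb E\cos(\pi s)=(-1)^n\epsilon^2/(\epsilon^2+\pi^2)$. Hence $\mathrm{TV}(P_n,P_{n+1})$ stays bounded away from zero, although A1 holds.

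### 4.2 Mechanisms with a limit law

We now return to ABJ's general setting, in which the mechanism need not be additive. Note that A2(b) implies $P(n\in W\mid n_{\rm dp}=n_0)\to1$.

**Theorem 4.2.** *Assume A1 and $P(n\in W\mid n_{\rm dp}=n_0)\to1$. Then $p(s\mid\theta,n=n_0)$ and $p(s\mid\theta,n_{\rm dp}=n_0)$ merge in KS if and only if one of the following holds, given $n_{\rm dp}=n_0$:*

1. *$a\,g(\theta)\ne0$ and $n-n_0=o_p(n_0^{1-b})$;*
2. *$a\,g(\theta)=0$, $a\ne b$ and $n-n_0=o_p(n_0)$;*
3. *$g(\theta)=0$ and $a=b$.*

*Under A1′, the same equivalence holds in TV.*

## 5 Discussion

For the Gaussian mechanism on a sum, the first two moments of one record determine how accurately the sample size must be released. Lattice structure, sparsity and dimension have no further first-order effect under B2.

Several limitations remain. We have not optimized the relative error $\sigma^{-c}$, which decays slowly at the smallest permitted noise level. The dimension-free results concern a single noisy sum and do not cover adaptively chosen queries. Corollary 3.5 averages over the prior predictive distribution, and its condition is only sufficient. Finally, we do not address ABJ's question about the large-sample behavior of the unbounded-DP maximum likelihood estimator.

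## Appendix A: Proofs and technical lemmas

Let $p_k$ and $q_k$ be the densities of $P_k$ and $Q_k$. The main step is to show that $p_{k+1}/p_k$ is close to $q_{k+1}/q_k$, although $p_k$ need not be close to $q_k$.

We use several established ideas: symmetrization by random signs, leave-one-out expansions (Stein, 1972), placing derivatives on independent blocks of a sum (see, e.g., Röllin and Ross, 2015), and Lindeberg replacement for polynomials (Rotar', 1979; Mossel et al., 2010). That Gaussian noise of logarithmic variance hides a lattice is familiar from Micciancio and Regev (2007).

Write $t_i=t(x_i)$, and rotate so that $\Sigma$ is diagonal. Put $\mathcal I=\mathcal I_{n_0}$. We assume $\mathcal I>0$, since otherwise $t_i=0$ almost surely. The function $\mathcal I_k$ is nonincreasing in $k$, while $k^2\mathcal I_k$ is nondecreasing. Also $|\mu|^2+\operatorname{tr}\Sigma\le1$. Hence, for $\sigma\ge1$ and real $k\in[n_0/2,2n_0]$,
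$$\mathcal I/4\le\mathcal I_k\le4\mathcal I,\qquad \mathcal I_k\le\sigma^{-2}.\tag{3}$$

A *test function* is a real trigonometric polynomial on $\mathbb R^d$, with arbitrary frequencies. Test functions have bounded derivatives. By uniqueness of Fourier transforms, they are dense in $L^2$ of any probability measure.

### A.1 Smoothness of noisy sums

**Lemma A.1.** *Fix $0<\gamma<\pi^2$. Let $\sigma\ge1$ and $|u|\le1$, and let $\zeta$ be a uniform sign independent of $Z$. There are functions $\xi_u$ and $r_{u,\pm1}$ with $\mathbb E\xi_u(Z)^2\le C_\gamma$ and $\mathbb Er_{u,\pm1}(Z)^2\le C_\gamma e^{-\gamma\sigma^2}$ such that, for every test function $f$,*
$$\mathbb E[u\cdot\nabla f(\zeta u+\sigma Z)]=\mathbb E\big[\{\zeta\xi_u(Z)+r_{u,\zeta}(Z)\}f(\zeta u+\sigma Z)\big].$$

*Proof.* Assume $u\neq0$. Constants in this proof depend on $\gamma$. For an entire function $F(z)=\sum_jF_jz^j$ with real coefficients, put $\|F\|_\sigma^2=\sum_jF_j^2\,j!\,\sigma^{-2j}$. When this is finite, define
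$$F[u](Z)=\sum_jF_j(|u|/\sigma)^j\,\mathrm{He}_j(u\cdot Z/|u|),$$
where $\mathrm{He}_j$ are the Hermite polynomials. Their orthogonality and their Fourier transforms give
$$\mathbb EF[u](Z)^2\le\|F\|_\sigma^2,\qquad \mathbb E\big[F[u](Z)e^{i\sigma\omega\cdot Z}\big]=F(i\omega\cdot u)\,e^{-\sigma^2|\omega|^2/2}.$$

Choose $\beta\in(\max\{2,\sqrt\gamma\},\pi)$ and let $K=\lfloor\beta^2\sigma^2\rfloor\ge4$. Let $T$ be the Taylor polynomial of $z\coth z$ through degree $K-1$. Set
$$R_\zeta(z)=e^{-\zeta z}\{z\cosh z-T(z)\sinh z\},\qquad \xi_u=T[u],\qquad r_{u,\zeta}=R_\zeta[u].$$
For $f(x)=e^{i\omega\cdot x}$ and $z=i\omega\cdot u$, both sides of the claimed identity equal $z\cosh z\;e^{-\sigma^2|\omega|^2/2}$. It remains to bound the norms.

The function $z\coth z$ is analytic in $|z|<\pi$, so its $j$th coefficient is at most $C\beta^{-j}$ in absolute value. Thus
$$\|T\|_\sigma^2\le C\sum_{j<K}j!/K^j\le C\sum_{j\ge0}j!/j^j\le C.$$
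The function $R_\zeta$ vanishes to order at least $K$ at zero. The $j$th coefficients of $e^{\pm z}\sinh z$ and $e^{\pm z}\cosh z$ are bounded by $2^j/j!$. So the coefficient of $z^{K+j}$ in $R_\zeta$ is bounded by
$$C\sum_{l=1}^K\beta^{-(K-l)}\frac{2^{j+l}}{(j+l)!}\le Ce^{2\beta}\beta^{-K}\frac{2^j}{j!}.$$
Using $(K+j)!\le K!\,(K+1)^j\,j!$ and Stirling's formula,
$$\|R_\zeta\|_\sigma^2\le C\frac{K!}{(\beta\sigma)^{2K}}\,e^{4(K+1)/\sigma^2}\le C\frac{K!}{K^K}\le C\sigma e^{-\beta^2\sigma^2}\le Ce^{-\gamma\sigma^2}.\qquad\square$$

**Lemma A.2.** *Assume B1, $\sigma\ge1$ and $0<\gamma<\pi^2$. Under $P_k$, the score $\rho=-\nabla\log p_k(s)$ satisfies*
$$\mathbb E\rho\rho^\top\preceq C_\gamma\big(1+ke^{-\gamma\sigma^2}\big)V_k^{-1}.$$

*Proof.* Generate $t_i$ by choosing between two independent copies $t_i^+,t_i^-$ with an independent uniform sign $\zeta_i$. Then $t_i=(t_i^++t_i^-)/2+\zeta_iu_i$, where $u_i=(t_i^+-t_i^-)/2$ satisfies $|u_i|\le1$ and $\mathbb Eu_iu_i^\top=\Sigma/2$.

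Fix $w\in\mathbb R^d$. Put $v=V_kw$ and $\hat v=2\sum_i(w\cdot u_i)u_i$. Since $\mathbb E\hat v=k\Sigma w$,
$$\mathbb E|v-\hat v|^2\le\sigma^4|w|^2+2k\,w^\top\Sigma w.$$
Apply Gaussian integration by parts to the direction $v-\hat v$. Apply Lemma A.1 to the $i$th term of $\hat v$, conditionally on all the pairs and on the other signs. This gives
$$\mathbb E[v\cdot\nabla f(s)]=\mathbb E\Big[f(s)\Big\{\frac{(v-\hat v)\cdot Z}{\sigma}+2\sum_i(w\cdot u_i)\zeta_i\xi_{u_i}(Z)+2\sum_i(w\cdot u_i)r_{u_i,\zeta_i}(Z)\Big\}\Big].$$
The first term in braces has second moment at most $2w^\top V_kw$. The summands of the second term are orthogonal because of the signs, so its second moment is at most $C_\gamma k\,w^\top\Sigma w$. By the triangle inequality, the third has second moment at most $C_\gamma k^2e^{-\gamma\sigma^2}w^\top\Sigma w$.

The left side equals $\mathbb E[(v\cdot\rho)f(s)]$, and $\rho=\mathbb E[Z\mid s]/\sigma$ is square integrable. Cauchy–Schwarz and density of test functions give $\mathbb E(v\cdot\rho)^2\le C_\gamma(1+ke^{-\gamma\sigma^2})\,v^\top V_k^{-1}v$. $\square$

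### A.2 Likelihood ratios and quadratic statistics

In this subsection B1 and B2 hold and $k\in W$. To *standardize at $k$* means to write
$$Y=V_k^{-1/2}(s-k\mu)=\sum_{i=1}^ky_i+G,\qquad y_i=V_k^{-1/2}(t_i-\mu),\qquad G\sim N(0,\Gamma),$$
with $\Gamma=\sigma^2V_k^{-1}$, $S=\mathbb Ey_1y_1^\top=V_k^{-1}\Sigma$ and $\nu=V_k^{-1/2}\mu$. The matrices are diagonal, and
$$kS+\Gamma=I,\qquad\|S\|_{\rm op}\le\min\{k^{-1},\sigma^{-2}\},\qquad|y_i|\le2/\sigma,\qquad\mathcal I_k=|\nu|^2+\tfrac12\|S\|_F^2.$$
In particular,
$$k\,\mathbb E(y_1^\top Sy_1)^2\le k\|S\|_{\rm op}\frac4{\sigma^2}\,\mathbb E\,y_1^\top Sy_1\le\frac{4\|S\|_F^2}{\sigma^2}.\tag{4}$$

**Lemma A.3.** *Let $L=\nu\cdot Y+\frac12(Y^\top SY-\operatorname{tr}S)$. Then*
$$\big\|p_{k+1}/p_k-1-L\big\|_{L^2(P_k)}\le C\sqrt{\mathcal I}/\sigma.$$

*Proof.* Let $f$ be a test function. It and its derivatives are evaluated at $Y$ unless another argument is shown. We write $\approx$ for equality up to $C\sigma^{-1}\sqrt{\mathcal I}\,\|f(Y)\|_2$. Let $y',y''$ be further independent copies of $y_1$, and let $\mathbb E'$ integrate over them only. We first set up three tools.

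*Derivatives.* Choose $\alpha\in(0,1/2]$ and $\gamma<\pi^2$ with $\gamma(1-\alpha)\kappa\ge2$. This is where we use $\kappa>2/\pi^2$. Split the noise into independent parts,
$$\sigma Z=\tau Z_0+\sigma_1Z_1+\sigma_1Z_2,\qquad\tau^2=\alpha\sigma^2,\qquad\sigma_1^2=(1-\alpha)\sigma^2/2\ge1.$$
Since $k\ge6$, we can split records $3,\dots,k$ into two blocks of at least $k/4$ records. Attach $\sigma_1Z_j$ to block $j$. Each noisy block sum has covariance at least $V_k/4$, and $ke^{-\gamma\sigma_1^2}\le2$.

By Lemma A.2, in standardized coordinates the two block sums have scores $\rho_1,\rho_2$ with $\mathbb E\rho_j\rho_j^\top\preceq CI$. These are independent of each other and of $(y_1,y_2,Z_0)$. If a vector $v$ and a matrix $M$ are functions of $(y_1,y_2,Z_0)$, integration by parts gives
$$\begin{aligned}|\mathbb E\,v\cdot\nabla f|&=|\mathbb E\,(v\cdot\rho_1)f|\le C(\mathbb E|v|^2)^{1/2}\|f(Y)\|_2,\\ |\mathbb E\langle M,\nabla^2f\rangle|&=|\mathbb E\,(\rho_1^\top M\rho_2)f|\le C(\mathbb E\|M\|_F^2)^{1/2}\|f(Y)\|_2.\end{aligned}\tag{5}$$

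*Shifts.* Let $e$ be a function of $(y_1,y_2,y',y'')$ with $|V_k^{1/2}e|\le8$. By translating $Z_0$, we may replace the argument $Y+e$ with $Y$ inside the expectations below, at the cost of a factor $1+\chi_e$, where
$$\chi_e=\exp\Big\{\frac{V_k^{1/2}e\cdot Z_0}{\tau}-\frac{|V_k^{1/2}e|^2}{2\tau^2}\Big\}-1.$$
The symbol $\chi$ will denote an integral of such $\chi_e$ over interpolation parameters in $[0,1]$, with weights in $[0,1]$. In each case,
$$\mathbb E[\chi^2\mid y_1,y_2,y',y'']\le e^{64/\tau^2}-1\le C/\sigma^2.\tag{6}$$

*Averaging.* For a scalar function $\phi$, Cauchy–Schwarz in each direction gives
$$|\mathbb E'[\phi(y')y']|^2\le\|S\|_{\rm op}\,\mathbb E'\phi^2\le k^{-1}\mathbb E'\phi^2.\tag{7}$$

**Step 1: adding a record.** In these coordinates, $P_{k+1}$ is the law of $Y+\nu+y'$. Taylor's formula gives
$$f(Y+\nu+y')-f=\int_0^1\nu\cdot\nabla f(Y+y'+r\nu)\,dr+y'\cdot\nabla f+\int_0^1(1-r)\,y'^\top\nabla^2f(Y+ry')\,y'\,dr.$$
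Take expectations and remove the shifts. The middle term vanishes. The errors have the form (5), with $v=\nu\,\mathbb E'\chi$ and $M=\mathbb E'[\chi y'y'^\top]$. By (6), $\mathbb E|v|^2\le C|\nu|^2/\sigma^2$ and
$$\mathbb E\|M\|_F^2=\mathbb E\big[(y'\cdot y'')^2\chi(y')\chi(y'')\big]\le C\|S\|_F^2/\sigma^2.$$
Therefore
$$\mathbb Ef(Y+\nu+y')-\mathbb Ef\approx\mathbb E\big[\nu\cdot\nabla f+\tfrac12\langle S,\nabla^2f\rangle\big].\tag{8}$$

**Step 2: the linear part of $L$.** We have $\mathbb E[(\nu\cdot G)f]=\mathbb E[\Gamma\nu\cdot\nabla f]$. Since $y'$ is a centered copy of $y_1$,
$$\mathbb E[(\nu\cdot y_1)f]=\int_0^1\mathbb E\big[(\nu\cdot y')\,y'\cdot\nabla f(Y-y_1+ry')\big]dr=\mathbb E[(S\nu+v)\cdot\nabla f],$$
where $v=\mathbb E'[\chi\,(\nu\cdot y')y']$. By (6) and (7), $\mathbb E|v|^2\le C|\nu|^2/(k^2\sigma^2)$. Summing over records and using (5),
$$\mathbb E[(\nu\cdot Y)f]\approx\mathbb E[\nu\cdot\nabla f].\tag{9}$$

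**Step 3: the quadratic part of $L$.** Expand
$$Y^\top SY-\operatorname{tr}S=(G^\top SG-\operatorname{tr}S\Gamma)+2\sum_iy_i^\top SG+\sum_{i\ne j}y_i^\top Sy_j+\sum_i(y_i^\top Sy_i-\operatorname{tr}S^2).$$
By (4), the last sum has $L^2$ norm at most $2\|S\|_F/\sigma$. For the first term, Gaussian integration by parts gives
$$\mathbb E[(G^\top SG-\operatorname{tr}S\Gamma)f]=\mathbb E\langle S\Gamma^2,\nabla^2f\rangle.$$
For the second, integrate by parts in $G$ and expand in $y_1$ as in Step 2:
$$\mathbb E[(y_1^\top SG)f]=\int_0^1\mathbb E\big[y'^\top\nabla^2f(Y-y_1+ry')\,\Gamma Sy'\big]dr=\mathbb E\langle S^2\Gamma+M_1,\nabla^2f\rangle.$$
For the third, expand in both records:
$$\begin{aligned}\mathbb E[(y_1^\top Sy_2)f]&=\int_0^1\!\!\int_0^1\mathbb E\big[(y'^\top Sy'')\,y'^\top\nabla^2f(Y-y_1-y_2+ry'+r'y'')\,y''\big]dr\,dr'\\&=\mathbb E\langle S^3+M_2,\nabla^2f\rangle.\end{aligned}$$
Here $M_1=\mathbb E'[\chi\,y'(\Gamma Sy')^\top]$ and $M_2=\mathbb E'[\chi\,(y'^\top Sy'')\,y'y''^\top]$. Apply (7) to each column of $M_1$, and once in each of $y',y''$ for $M_2$. With (6), this gives
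$$\mathbb E\|M_1\|_F^2\le\frac{C\operatorname{tr}S^3}{k\sigma^2}\le\frac{C\|S\|_F^2}{k^2\sigma^2},\qquad\mathbb E\|M_2\|_F^2\le\frac{C\operatorname{tr}S^4}{k^2\sigma^2}\le\frac{C\|S\|_F^2}{k^4\sigma^2}.$$
These errors occur with multiplicities $2k$ and $k(k-1)$. The main terms sum to
$$S\Gamma^2+2kS^2\Gamma+k(k-1)S^3=S-kS^3,$$
and $\|kS^3\|_F\le\|S\|_F/\sigma^2$. Thus (5) gives
$$\mathbb E[(Y^\top SY-\operatorname{tr}S)f]\approx\mathbb E\langle S,\nabla^2f\rangle.\tag{10}$$

Combining (8)–(10), $\mathbb E[(p_{k+1}/p_k-1-L)f]\approx0$. The ratio $p_{k+1}/p_k$ is square integrable, since it is the conditional expectation of $\exp\{t_{k+1}\cdot Z/\sigma-|t_{k+1}|^2/(2\sigma^2)\}$ given $s$. Density of test functions completes the proof. $\square$

We call a function of $s$ a *quadratic of size $\eta$ at $k$* if, after standardizing at $k$, it has the form
$$\Lambda=\text{constant}+v\cdot Y+Y^\top AY,$$
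where $A$ is diagonal, $|A_{jj}|\le\lambda S_{jj}$ for all $j$, and $|v|+\lambda\|S\|_F\le\eta$. Its mean is the same under $P_k$ and $Q_k$.

**Lemma A.4.** *If $\Lambda$ is a quadratic of size $\eta$ at $k$, then $\operatorname{Var}_{P_k}\Lambda\le C\eta^2$. For every 1-Lipschitz function $\psi$,*
$$|\mathbb E_{P_k}\psi(\Lambda)-\mathbb E_{Q_k}\psi(\Lambda)|\le C\eta\sigma^{-1/3}.$$

*Proof.* Rescale so that $\eta=1$. Then $|v|\le1$ and $\|A\|_F\le1$. The law $Q_k$ arises by replacing the $y_i$ with independent $z_i\sim N(0,S)$.

Remove the term $\sum_i(y_i^\top Ay_i-\operatorname{tr}AS)$ from $\Lambda$, and call the remainder $\Lambda^\circ$. The removed term has variance at most $4/\sigma^2$ by (4). Its Gaussian counterpart has variance $2k\operatorname{tr}(A^2S^2)\le2/\sigma^2$. Since $\Lambda^\circ$ is affine in each $y_i$, the replacement does not change its variance. As $\operatorname{Var}_{Q_k}\Lambda=|v|^2+2\|A\|_F^2\le3$, the variance bound follows.

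Now replace the $y_i$ one at a time. At each step, $\Lambda^\circ$ depends on $y_i$ through $y_i\cdot(v+2AR)$, where $R$ is the sum of $G$ and the other current summands. For fixed $e$,
$$\mathbb E(e\cdot R)^4\le3|e|^4+k\,\mathbb E(e\cdot y_1)^4\le4|e|^4.$$
Hence
$$\mathbb E|y_i\cdot(v+2AR)|^3\le C\,\mathbb E\big(|v\cdot y_i|^3+|Ay_i|^3\big)\le\frac C\sigma\big(v^\top Sv+\operatorname{tr}A^2S\big)\le\frac C{k\sigma}.$$
The same bound holds for $z_i$, because $\mathbb E|Bz_i|^3\le C(\mathbb E|By_i|^2)^{3/2}\le C\,\mathbb E|By_i|^3$ for every matrix $B$. The first two moments match. By Taylor's formula, the total change in $\mathbb E\psi(\Lambda^\circ)$ is therefore at most $C\|\psi'''\|_\infty/\sigma$ for smooth $\psi$.

Convolving a 1-Lipschitz $\psi$ with $N(0,r^2)$ changes it by at most $r$ and makes its third derivative at most $C/r^2$. Take $r=\sigma^{-1/3}$. $\square$

The next lemma collects standard Gaussian estimates; compare Devroye et al. (2018).

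**Lemma A.5.** *Let $k,l\in W$, $h=|k-l|\sqrt{\mathcal I}$ and $\Lambda=\log(q_l/q_k)$. Then $\Lambda$ is a quadratic of size $Ch$ at both $k$ and $l$, and its mean is $O(h^2)$ under both $Q_k$ and $Q_l$. Moreover,*
$$\int\sqrt{q_kq_l}\le e^{-ch^2},\qquad c\min\{1,h\}\le\mathrm{TV}(Q_k,Q_l)\le C\min\{1,h\}.$$

*Proof.* Standardize at $k$, and put $\Delta=l-k$ and $D=I+\Delta S$. Then $Q_l$ becomes $N(\Delta\nu,D)$, with $I/4\preceq D\preceq4I$. The coefficients of $\Lambda$ are
$$v=\Delta D^{-1}\nu,\qquad A=\tfrac12\Delta SD^{-1}.\tag{11}$$
Direct integration gives
$$-\mathbb E_{Q_k}\Lambda=\tfrac12\Delta^2\nu^\top D^{-1}\nu+\tfrac12\sum_j\big(D_{jj}^{-1}-1+\log D_{jj}\big),$$
$$-\log\int\sqrt{q_kq_l}=\tfrac14\Delta^2\nu^\top(I+D)^{-1}\nu+\tfrac12\sum_j\log\frac{1+D_{jj}}{2\sqrt{D_{jj}}}.$$
By (3), both expressions, and also $\operatorname{Var}_{Q_k}\Lambda$, lie between $ch^2$ and $Ch^2$. The claims at $l$ follow by symmetry, and Pinsker's inequality gives the upper bound on TV.

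Every Gaussian polynomial of degree at most two satisfies $\mathbb E\Lambda^4\le81(\mathbb E\Lambda^2)^2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality then gives $Q_k(|\Lambda|\ge ch)\ge c$. Hence $2\,\mathrm{TV}(Q_k,Q_l)=\mathbb E_{Q_k}|e^\Lambda-1|\ge c\min\{1,h\}$. $\square$

Sample sizes above and below $n_0$ could conceivably cancel in a mixture. We use the following lemma to rule this out.

**Lemma A.6.** *Let $H_j,U_j,U_j^\circ$ be real random variables with $\mathbb E(U_j\mid H_j)=0$ and $\mathbb EU_j^\circ=0$. Suppose that $U_j$ and $U_j^\circ$ have uniformly bounded fourth moments, and that*
$$\mathbb E(U_j^2\mid H_j)\ge\mathbb E(U_j^\circ)^2+c_jH_j,$$
*where the $c_j$ are constants with $|c_jH_j|\le C$ almost surely. If the bounded Lipschitz distance between the laws of $H_j+U_j$ and $U_j^\circ$ tends to zero, then $H_j\to0$ in probability.*

*Proof.* We argue along subsequences. If $|c_j|\to\infty$, the claim is immediate, so suppose $c_j\to c_*$. All the variables are tight. We may thus assume that $(H_j,U_j)\to(H,U)$ and $U_j^\circ\to U^\circ$ in law, where $H+U$ has the law of $U^\circ$. In particular, $H$ is square integrable.

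Uniform integrability gives $\mathbb E(U\mid H)=0$, $\mathbb EU^\circ=0$ and $\mathbb EU^2\ge\mathbb E(U^\circ)^2+c_*\mathbb EH$. Hence $\mathbb EH=0$, and
$$\mathbb E(U^\circ)^2=\mathbb EH^2+\mathbb EU^2\ge\mathbb EH^2+\mathbb E(U^\circ)^2.$$
So $H=0$. $\square$

### A.3 Main technical results

**Proof of Theorem 3.1.** The bounds on the Gaussian distance are in Lemma A.5. For (2), define the symmetric quantity
$$\mathcal D(k,l)=\int\Big|\frac{p_l}{q_l}-\frac{p_k}{q_k}\Big|\min\{q_k,q_l\}=\mathbb E_{P_k}\frac{|p_l/p_k-q_l/q_k|}{\max\{1,q_l/q_k\}}.$$

*Consecutive sizes.* Let $k,k+1\in W$ and $\Lambda=\log(q_{k+1}/q_k)$. Since $|e^x-1-x|\le\frac12x^2\max\{1,e^x\}$,
$$\mathcal D(k,k+1)\le\mathbb E_{P_k}|p_{k+1}/p_k-1-L|+\mathbb E_{P_k}|\Lambda-L|+\tfrac12\mathbb E_{P_k}\Lambda^2.$$
By (11), $\Lambda-L$ has coefficients $-SD^{-1}\nu$ and $-\frac12S^2D^{-1}$. It is therefore a quadratic of size $C\sqrt{\mathcal I}/\sigma^2$, and its mean is $O(\mathcal I)$. Also $\mathbb E_{P_k}\Lambda^2\le C\mathcal I$ by Lemmas A.4 and A.5. Lemmas A.3 and A.4, together with $\mathcal I\le\sqrt{\mathcal I}/\sigma$, now give
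$$\mathcal D(k,k+1)\le C\sqrt{\mathcal I}/\sigma.$$

*Distant sizes.* Write $h=h(m)$. For fixed $s$ and real $k$,
$$\log q_k(s)=\text{constant}-\frac12\sum_j\frac{(s_j-k\mu_j)^2}{k\Sigma_{jj}+\sigma^2}-\frac12\sum_j\log(k\Sigma_{jj}+\sigma^2).$$
Each fraction is convex in $k$, so $\partial_k^2\log q_k\le\mathcal I_k\le4\mathcal I$. It follows that $\min\{q_{n_0},q_m\}\le e^{h^2/2}q_k$ for every $k$ between $n_0$ and $m$. Telescoping the ratios $p_k/q_k$ gives
$$\mathcal D(n_0,m)\le e^{h^2/2}\sum_k\mathcal D(k,k+1)\le Che^{h^2/2}/\sigma.\tag{12}$$

*Total variation.* Now let $\Lambda=\log(q_m/q_{n_0})$ and $T=\tanh(\Lambda/2)$. We have
$$p_m-p_{n_0}-T(p_m+p_{n_0})=\frac{2(p_mq_{n_0}-p_{n_0}q_m)}{q_m+q_{n_0}}.$$
So $\mathrm{TV}(P_{n_0},P_m)$ is within $\mathcal D(n_0,m)$ of $\frac12(\mathbb E_{P_{n_0}}|T|+\mathbb E_{P_m}|T|)$. With $Q$ in place of $P$, the two quantities are equal. Since $|T|$ is a Lipschitz function of $\Lambda$, Lemmas A.4 and A.5 give
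$$|\mathrm{TV}(P_{n_0},P_m)-\mathrm{TV}(Q_{n_0},Q_m)|\le Ch\big(\sigma^{-1/3}+e^{h^2/2}/\sigma\big).$$
If $h^2\le\log\sigma$, the right side is at most $C\sigma^{-1/4}\min\{1,h\}$, which proves (2).

If $h^2>\log\sigma$, let $\phi$ be $(1+\Lambda/h)/2$ truncated to $[0,1]$. By Markov's inequality and Lemma A.5,
$$\mathbb E_{Q_{n_0}}\phi\le Q_{n_0}(\Lambda>-h)\le e^{h/2}\int\sqrt{q_{n_0}q_m}\le C\sigma^{-c}.$$
Similarly $\mathbb E_{Q_m}(1-\phi)\le C\sigma^{-c}$. The quadratic $\Lambda/h$ has bounded size, so by Lemma A.4 these expectations change by at most $C\sigma^{-1/3}$ when $P$ replaces $Q$. Both distances thus lie in $[1-C\sigma^{-c},1]$. Since $\mathrm{TV}(Q_{n_0},Q_m)\ge c$ in this case, (2) follows. $\square$

**Proof of Theorem 3.2.** The distance in part 1 equals $\sum_k\pi(k)\mathrm{TV}(P_{n_0},P_k)$, so all claims about it follow from Theorem 3.1.

Write $P_\pi=\sum_k\pi(k)P_k$, and define $Q_\pi$ likewise. The distance in part 2 is $\mathrm{TV}(P_{n_0},P_\pi)$. By convexity it is at most the same sum, which gives the upper bound and sufficiency. For the remaining claims we may assume that $\pi(W)=1$.

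*Necessity.* Suppose $\mathrm{TV}(P_{n_0},P_\pi)\to0$. Standardize at $n_0$, and put $\Delta=k-n_0$ and $D=I+\Delta S$. Under $Q_k$ we may write $Y=\Delta\nu+D^{1/2}Z$, where $\|\Delta S\|_{\rm op}\le1$ and $I/2\preceq D\preceq2I$. We must show that $\Delta|\nu|$ and $\Delta\|S\|_F$ tend to zero in probability. The respective claim is trivial when $\nu=0$ or $S=0$.

The statistic $\nu\cdot Y/|\nu|$ is a quadratic of bounded size at every $k\in W$. By Lemma A.4 and our supposition, its laws under $Q_\pi$ and $Q_{n_0}$ merge in bounded Lipschitz distance. Under $Q_\pi$ it equals $H+U$, where $H=\Delta|\nu|$ and, given $k$,
$$U\sim N\big(0,\;1+\Delta\,\nu^\top S\nu/|\nu|^2\big).$$
Lemma A.6 gives $\Delta|\nu|\to0$ in probability.

Next consider $(Y^\top SY-\operatorname{tr}S)/\|S\|_F$. It is a quadratic of bounded size at every $k\in W$ with $|\Delta\nu|\le1$, and these $k$ have probability tending to one. So its laws under $Q_\pi$ and $Q_{n_0}$ also merge. Under $Q_{n_0}$ it is centered with variance 2. Under $Q_\pi$ it equals $H+U+o_p(1)$, where
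$$H=\Delta\|S\|_F,\qquad U=\sum_j\frac{S_{jj}(1+\Delta S_{jj})}{\|S\|_F}(Z_j^2-1),\qquad\mathbb E(U^2\mid k)\ge2+\frac{4\Delta\operatorname{tr}S^3}{\|S\|_F^2}.$$
The last term is a deterministic multiple of $H$ and is at most 4 in absolute value. The fourth moments are bounded. Lemma A.6 gives $\Delta\|S\|_F\to0$ in probability.

*The critical scale.* By tightness, it suffices to treat $\pi$ supported on $\{k\in W:h(k)\le M\}$ for a fixed $M$. Write $P=P_{n_0}$ and $Q=Q_{n_0}$. Then
$$1-\mathrm{TV}(P,P_\pi)=\mathbb E_P\min\Big\{1,\sum_k\pi(k)\,p_k/p_{n_0}\Big\},$$
and the analogous formula holds for $Q$. Fix $B>1$, and put $\Lambda_k=\log(q_k/q_{n_0})$ and $\ell_k=\min\{e^{\Lambda_k},B\}$. By Lemma A.5,
$$\mathbb E_Q|q_k/q_{n_0}-\ell_k|=1-\mathbb E_Q\ell_k\le Q_k(\Lambda_k>\log B)\le C_M/\log B.$$
For $x,y\ge0$ we have $|\min\{x,B\}-\min\{y,B\}|\le B|x-y|/\max\{1,y\}$. So (12) and Lemma A.4 give, uniformly in $k$,
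$$\mathbb E_P|p_k/p_{n_0}-\ell_k|\le1-\mathbb E_P\ell_k+2B\,\mathcal D(n_0,k)\le C_M/\log B+o(1).$$

It remains to compare the laws of $\ell=\sum_k\pi(k)\ell_k\in[0,B]$ under $P$ and $Q$. Fix $r$, and take any $k_1,\dots,k_r$ in the support of $\pi$, possibly depending on $n_0$. The vector $(\Lambda_{k_1},\dots,\Lambda_{k_r})$ is tight under both laws, and each fixed linear combination of its entries is a quadratic of bounded size. By Lemma A.4 and the Cramér–Wold theorem, its subsequential limits under $P$ and $Q$ agree.

Hence $\mathbb E_P\prod_j\ell_{k_j}-\mathbb E_Q\prod_j\ell_{k_j}\to0$. The convergence is uniform because the indices were arbitrary, so $\mathbb E_P\ell^r-\mathbb E_Q\ell^r\to0$. Approximate $\min\{1,x\}$ uniformly by polynomials on $[0,B]$, and then let $B\to\infty$. $\square$

**Proof of Proposition 3.4.** 1. Let $t_i$ be uniform signs and $\sigma^2=(2/\pi^2)\log n_0$. For large $n_0$, the inequalities in B2 hold for every $\kappa\le2/\pi^2$. Since $\mathbb E_{P_k}\cos(\pi s)=(-1)^ke^{-\pi^2\sigma^2/2}$, we have $\mathrm{TV}(P_{n_0},P_{n_0+1})\ge1/n_0$.

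With $x=1/(n_0+\sigma^2)$, the Kullback–Leibler divergence $\mathrm{KL}(Q_{n_0}\|Q_{n_0+1})$ equals $\frac12\{\log(1+x)-x/(1+x)\}\le x^2/4$. Pinsker's inequality gives $\mathrm{TV}(Q_{n_0},Q_{n_0+1})\le1/(2n_0)$. The ratio of the distances is thus at least 2, while $\sigma\to\infty$.

2. Let $\Delta=\lfloor n_0^{1/5}\rfloor$, $d=4\Delta^2$ and $m=n_0+\Delta$. Let every coordinate of $\mu$ equal $1/(4\Delta)$, and let $t_i-\mu$ be uniform on $\{\pm e_j/2:j\le d\}$, where $e_j$ are the standard basis vectors. Then $|t_i|\le1$, $\Sigma=I/(4d)$ and $\mathcal I\le2d/n_0$. So $h(m)^2\le8\Delta^4/n_0\to0$. The proof of Lemma A.5 does not use the lower bound on $\sigma$, and it gives $\mathrm{TV}(Q_{n_0},Q_m)\to0$.

The statistic $d^{-1}\sum_j\cos\{4\pi(s_j-n_0\mu_j)\}$ equals $d^{-1}\sum_j\cos(4\pi\sigma Z_j)$ under $P_{n_0}$, and its negative under $P_m$. Its means are $\pm e^{-8\pi^2\sigma^2}=\pm n_0^{-o(1)}$, and its variance is at most $1/d$. Chebyshev's inequality gives $\mathrm{TV}(P_{n_0},P_m)\to1$. $\square$

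**Proof of Corollary 3.5.** Let $J$ and $J'$ be the laws of $(\theta,s)$ given $n=n_0$ and given $n_{\rm dp}=n_0$. Let $J''$ combine the $s$-marginal of $J'$ with the posterior from $J$. Then $\mathcal R=\mathrm{TV}(J',J'')$. Also $\mathrm{TV}(J,J'')$ is the distance between the two $s$-marginals, which is at most $\mathrm{TV}(J,J')$. Since $J$ and $J'$ both have $\theta$-marginal $\Pi$,
$$\mathcal R\le2\,\mathrm{TV}(J,J')=2\int\mathrm{TV}\big(p(s\mid\theta,n=n_0),\,p(s\mid\theta,n_{\rm dp}=n_0)\big)\,\Pi(d\theta).$$
The first claim follows from Theorem 3.2. The second follows from Theorem 4.2 and dominated convergence. $\square$

**Proof of Corollary 4.1.** 1. Adding an independent record cannot increase total variation, so $\mathrm{TV}(P_k,P_{k+1})\le\mathrm{TV}(P_{n_*},P_{n_*+1})$ for $k\ge n_*$. Apply Theorem 3.1 at $n_*$ with $\kappa=1/4$, and sum over $k=n,\dots,m-1$.

2. The summary $s+\sigma Z$ is obtained from (1) by adding $N$, which cannot increase total variation. Apply Theorem 3.2 with $\kappa=1/4$, followed by the last display in the proof of Corollary 3.5. $\square$

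**Proof of Theorem 4.2.** Let $k$ have the law of $n$ given $n_{\rm dp}=n_0$. We may assume $k\in W$. Write $g=g(\theta)$ and $X_k=k^b(k^{-a}s-g)$. Then
$$n_0^b(n_0^{-a}s-g)=U+RX_k,\qquad U=n_0^b\{(k/n_0)^a-1\}g,\qquad R=(k/n_0)^{a-b}.$$
Since $X$ has a density, A1 and Pólya's theorem give $\mathrm{KS}(X_k,X)\to0$ uniformly over $k\in W$. KS is invariant under translations and positive scalings. The distance in question is therefore $\mathrm{KS}(X,U+RX)+o(1)$, with $X$ independent of $(U,R)$. Under A1′ the same holds for TV.

In each of the three listed cases, $(U,R)\to(0,1)$ in probability. Translation and dilation are continuous in $L^1$, so $\mathrm{TV}(X,U+RX)\to0$. This proves sufficiency.

Conversely, suppose $U+RX\to X$ in law. The variable $R$ lies in a compact subset of $(0,\infty)$, so $U$ is tight. We use the fact that if adding an independent variable leaves a law unchanged, then that variable is zero, because its characteristic function equals one near the origin.

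If $ag\ne0$, tightness forces $k/n_0\to1$, and so $R\to1$, in probability. Every subsequential limit of $U$ is then zero, which means $k-n_0=o_p(n_0^{1-b})$.

If $ag=0$, then $U=0$ and $\log R+\log|X|\to\log|X|$ in law. Hence $R\to1$ in probability. Either $a=b$, in which case $g=0$, or $k-n_0=o_p(n_0)$. $\square$
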